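# A sharp lower bound for deterministic, locally accurate solvers of a Tikhonov regularized inertial dynamical system

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun, Tian and Zhang studied an inertial system with Tikhonov term $a x/t^p$, viscous damping $\alpha/t^q$, Hessian-driven damping $\beta$ and time scaling $\delta(t)\to+\infty$. They observed that its acceleration comes with stiffness, and they left its explicit discretization open. We determine the cost of this stiffness for deterministic solvers which query the gradient and its derivatives, but not function values, and which are locally accurate: their queries and outputs stay near the exact trajectory wherever the objective is nearly quadratic. We work in an infinite-dimensional separable Hilbert space, with a large starting time. For every $\kappa>\beta$ and every solver that is sufficiently accurate over unit time intervals, there is a strongly convex objective on which the solver either diverges exponentially or makes at least $\frac1{2\kappa}\int^t\delta$ queries, in the sense of the upper limit. The solver may be adaptive and of any order. For $q<p<q+1$, an explicit algorithm shows that the constant $\frac1{2\beta}$ is optimal. In the same range, a randomized variant is locally accurate and converges in mean square with only $\mathcal O(\int^t\delta^{d})$ queries, for any $\frac34<d<1$.

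## 1 Introduction

We are concerned with the problem
$$\min_{x\in\mathcal X}g(x),\tag{1}$$
where $\mathcal X$ is a real Hilbert space and $g$ is a convex function which has a Lipschitz gradient and attains its minimum.

Su et al. [13] related Nesterov's method for (1) to a second-order system with vanishing damping. Attouch et al. [2] obtained faster rates by scaling time in that system. To select the minimum norm solution, László [8] considered
$$\ddot x(t)+\frac{\alpha}{t^q}\dot x(t)+\nabla g(x(t))+\frac a{t^p}x(t)=0$$
and proved strong convergence for $0<q<1$ and $0<p<q+1$. Li et al. [10] recently reached $p=q+1$ and obtained the rate $o(t^{-p})$ for the values.

Sun et al. [14] added Hessian-driven damping and time scaling, which gives
$$\ddot x(t)+\frac{\alpha}{t^q}\dot x(t)+\beta\nabla^2g(x(t))\dot x(t)+\delta(t)\nabla g(x(t))+\frac a{t^p}x(t)=0.\tag{2}$$
Under growth conditions on $\delta$, they prove strong convergence for $q<p<q+1$, with the rate $\mathcal O(1/(\delta(t)t^p))$ when $p\le(4q+2)/3$. They also analyze an implicit discretization, (IPGA). Since $\delta$ can grow like an arbitrarily high power, these rates are arbitrarily fast in $t$. However, their experiments with the adaptive solver ode45 show that (2) is stiff, and they propose its explicit discretization as a research problem.

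It is therefore natural to ask how much of the acceleration survives when gradient evaluations are counted. On quadratic objectives, the system (2) oscillates at frequencies of order $\sqrt{\delta}$, which suggests about $\sqrt\delta$ evaluations per unit time. We show that, for deterministic locally accurate solvers, the correct worst-case figure is $\delta/(2\beta)$.

Several works show that discretized inertial dynamics can behave differently on quadratic and on general convex functions. Lessard et al. [9] and Goujaud et al. [5] construct cycles for the heavy ball method, and Bou-Rabee [3] proves non-acceleration for splittings of kinetic Langevin dynamics. The result closest to our constant is the half-step rule of Pasechnyuk-Vilensky and Takáč [12]: their families of heavy ball discretizations need an effective extrapolation of at least $1/2$ to converge on ill-conditioned strongly convex classes. On the positive side, Zhang et al. [15] obtain acceleration with Runge–Kutta methods, using steps that depend on bounds for higher derivatives and on the initial energy. All these results concern prescribed recurrences. Our lower bound assumes no particular recurrence or mesh.

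The contributions are the following.

1. We prove a lower bound for all deterministic solvers of (2) that are accurate in the sense of Definition 2.2 (Theorem 3.1 and Corollary 3.1). It holds in infinite dimension and for large starting times. It allows adaptive steps, unlimited memory and derivatives of every positive order.
2. We give an explicit algorithm with one gradient per step and step size $2\kappa/\delta(t)$. If $\kappa<\beta$ and $q<p<q+1$, it converges strongly to the minimum norm solution, and the values converge at the rate $o(1/(\delta(t)t^p))$. If $\kappa>\beta$, it can diverge (Theorem 4.1 and Corollary 4.1).
3. We show that determinism is essential. For $q<p<q+1$, random evaluation points permit the step size $\delta(t)^{-d}$ for any $\frac34<d<1$.

Section 2 defines the solvers and collects the tools. Section 3 proves the lower bound, and Section 4 analyzes the explicit algorithm. Section 5 applies the results to concrete methods and parameters.

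## 2 Preliminaries

As in [14], we assume that $\alpha,\beta,a,p>0$ and $0<q<1$. The function $\delta$ is positive, differentiable and non-decreasing, tends to $+\infty$, and satisfies $t\dot\delta(t)\le K_1\delta(t)$ for large $t$. Put $\gamma(t)=\alpha t^{-q}$ and $\varepsilon(t)=at^{-p}$. With $y=\dot x+\beta\nabla g(x)$, the system (2) reads
$$\dot x=y-\beta\nabla g(x),\qquad \dot y=-\gamma\,(y-\beta\nabla g(x))-\delta\nabla g(x)-\varepsilon x.\tag{3}$$
The right-hand side is globally Lipschitz in $(x,y)$, locally uniformly in $t$, so solutions are unique and global.

Fix $L>0$ and *output times* $T=T_0<T_1<\cdots\to+\infty$ with $\tau_n:=T_{n+1}-T_n\le1$. We call $[T_n,T_{n+1}]$ the $n$-th *window*, and set
$$\delta_n=\delta(T_n),\qquad m_n=\tau_n\sqrt{\delta_n},\qquad \|(x,y)\|_n=\|x\|+\frac{\|y\|}{\sqrt{\delta_n}}.$$
We assume $m_n\geq1$. The main case is $\tau_n=1$, where $m_n^2=\delta_n$.

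**Definition 2.1.** A *deterministic solver* knows the coefficients of (3) and an initial state $\hat u_0$ at time $T$. In window $n$ it makes a finite number $N_n$ of queries and then outputs $\hat u_{n+1}=(\hat x_{n+1},\hat y_{n+1})$. A query at $X\in\mathcal X$ returns the germ of $\nabla g$ at $X$, and thus every derivative of $g$ of positive order that exists there. Each action of the solver is an arbitrary function of $\hat u_0$ and of all previous answers.

**Definition 2.2.** Let $\mu\in(0,1)$. Consider a run on a $C^\infty$, $\mu$-strongly convex function $g$ with $L$-Lipschitz gradient and minimizer $0$. Let $u=(x,y)$ be the exact solution of (3) with $u(T_n)=\hat u_n$, and let $\Gamma_n=x([T_n,T_{n+1}])$.

Window $n$ is *nearly quadratic* if there is a self-adjoint operator $\Lambda$ with $\mu I\preceq\Lambda\preceq LI$ such that
$$\|\nabla g(z)-\Lambda z\|\le\frac{\|\hat u_n\|_n}{m_n},\qquad\|\nabla^2g(z)-\Lambda\|\le\frac1{m_n}$$
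whenever $\operatorname{dist}(z,\Gamma_n)\le2\mu\|\hat u_n\|_n$.

The solver is *$\mu$-accurate* if, in every nearly quadratic window of every such run, its queries lie within $\mu\|\hat u_n\|_n$ of $\Gamma_n$ and
$$\|\hat u_{n+1}-u(T_{n+1})\|_n\le\mu\|\hat u_n\|_n.$$
Nothing is required in the other windows.

The lower bound uses two elementary constructions. For $0<\eta<1$, regard $L^2([1,1+\eta],dw/\eta;\mathbb C)$ as a real Hilbert space. Every infinite-dimensional separable real Hilbert space is isometric to it. Let $\Omega$ be multiplication by $w$, let $\mathbf 1$ be the constant function, and define the helix
$$\xi(s)=e^{is\Omega}\mathbf 1,\qquad s\in\mathbb R.$$
Then $\|\xi\|=1$ and $1\le\|\xi'\|\le1+\eta$. Write $\mathcal T_r=\{x:\operatorname{dist}(x,\xi(\mathbb R))<r\}$.

**Lemma 2.1.** There is $r_0\in(0,\frac14]$, depending on $\eta$, with the following properties.

1. If $|s-s'|\ge1$, then $\|\xi(s)-\xi(s')\|\ge9r_0$.
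2. Each $x\in\mathcal T_{3r_0}$ has a unique nearest point $\xi(\phi(x))$ on the helix. On $\mathcal T_{3r_0}$, the function $\phi$ is $C^\infty$, its Hessian is bounded, and $\|\nabla\phi\|\le1+\eta$. In particular, $\|x-\xi(s)\|\le r_0$ implies $|\phi(x)-s|\le\frac12$.
3. The formula $\phi(Rx)=\phi(x)$, $R>0$, extends $\phi$ consistently to the cone generated by $\mathcal T_{3r_0}$.

*Proof.* We have
$$\|\xi(s)-\xi(s')\|^2=\frac2\eta\int_1^{1+\eta}\big(1-\cos(w(s-s'))\big)\,dw.$$
This is positive for $s\ne s'$, is asymptotic to $\|\xi'\|^2(s-s')^2$ as $s-s'\to0$, and tends to $2$ at infinity. Hence $\|\xi(s)-\xi(s')\|\ge c_\eta\min\{1,|s-s'|\}$, which gives the first property.

If $\|x-\xi(s_0)\|<3r_0$, the minimization of $\frac12\|x-\xi(s)\|^2$ can therefore be restricted to $|s-s_0|\le 6r_0/c_\eta$. On this interval the second derivative is $\|\xi'\|^2-\langle x-\xi,\xi''\rangle=\|\xi'\|^2+\mathcal O(r_0)$. For small $r_0$ the minimizer is unique, and the implicit function theorem gives
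$$\nabla\phi(x)=\frac{\xi'(\phi)}{\|\xi'\|^2-\langle x-\xi(\phi),\xi''(\phi)\rangle}.$$
This proves the second property. The third holds because $\phi(x)$ is the unique maximizer of $\langle x,\xi(\cdot)\rangle$. ∎

**Lemma 2.2.** Let $J$ be an interval of length $S$, let $Z\subset\mathbb R$ have at most $N$ points, and let $H>0$ satisfy
$$b:=\frac{2(1+\eta)H(N+1)}{S^2}\le1.$$
There is a non-decreasing $B\in C^\infty(\mathbb R)$ which equals $0$ to the left of $J$, equals $H$ to the right of $J$, is constant near each point of $Z$, and satisfies
$$B'\le2\sqrt H,\qquad -b\le B''\le C_\eta.$$

*Proof.* By truncating and mollifying $1-s$, choose $f\in C_c^\infty(0,1)$ with $0\le f\le1$, $f'\ge-1$ and $\int f=\frac1{2(1+\eta)}$. The set $Z$ cuts $J$ into at most $N+1$ intervals $(c_j,c_j+\Delta_j)$. Put
$$B'(s)=b_0\sum_j\Delta_jf\Big(\frac{s-c_j}{\Delta_j}\Big),\qquad b_0=\frac{2(1+\eta)H}{\sum_j\Delta_j^2}.$$
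Then $\int B'=H$, and the Cauchy–Schwarz inequality gives $b_0\le b$. Moreover, $(b_0\Delta_j)^2\le2(1+\eta)b_0H\le4H$. ∎

We close this section by showing that standard solvers are accurate at a cost far below $\delta$ queries per unit time.

**Theorem 2.1.** Fix $\mu$ and an explicit Runge–Kutta method of order $r\ge2$. Apply it to (3) with any deterministic rule for choosing and rejecting steps that lands on the output times in finitely many trials. Let $\bar h_n$ bound the trial steps in window $n$, and put $\theta_n=\bar h_n\sqrt{\delta_n}$. There is $c_0>0$, independent of the output times and of the rule, such that the solver is $\mu$-accurate whenever $T$ is large and
$$\theta_n+m_n\theta_n^r\le c_0\quad\text{for all }n.\tag{4}$$

*Proof.* Consider a nearly quadratic window. The case $\hat u_n=0$ is trivial, so we normalize $\|\hat u_n\|_n=1$. In the variables $u=(x,v)$, where $v=y/\sqrt{\delta_n}$, the system (3) becomes
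$$\dot u=\mathcal A(t)u+\mathcal R(t,u),\qquad\mathcal A(t)(x,v)=\sqrt{\delta_n}\Big(v,-\frac{\delta(t)}{\delta_n}\Lambda x\Big).$$
For $x$ in a ball of radius $2\mu$ centered on $\Gamma_n$, the remainder $\mathcal R$ has norm $\mathcal O((1+\|u\|)/\tau_n)$ and Lipschitz constant $\mathcal O(1/\tau_n)$. Here we used $\sqrt{\delta_n}/m_n=1/\tau_n$.

The linear part does not increase the quantity
$$\langle\Lambda x,x\rangle+\frac{\delta_n}{\delta(t)}\|v\|^2,$$
whose square root is a norm uniformly equivalent to $\|u\|$. By Gronwall's lemma, the exact solution is $\mathcal O(1)$ in the window. Near it, the flow over a time $h$ has Lipschitz constant $1+\mathcal O(h/\tau_n)$ in these norms.

Take a step of length $h$ and put $\theta=h\sqrt{\delta_n}$. All stages lie within $\mathcal O(\theta)$ of the starting point. Freezing $\mathcal A$ and $\mathcal R$ at the start of the step changes the vector field by $\mathcal O(\theta/\tau_n)$. It therefore changes both the exact and the numerical step by $\mathcal O(h\theta/\tau_n)$. The frozen equation is affine, and its local error is $\mathcal O(\theta^{r+1})$.

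As long as the numerical solution stays in the above neighborhood, its error $e$ thus satisfies
$$e^+\le(1+Ch/\tau_n)e+C(\theta^{r+1}+h\theta/\tau_n).\tag{5}$$
Over the accepted steps, $\sum h=\tau_n$ and $\sum\theta=m_n$. Hence the errors, and the distances from all stages to $\Gamma_n$, are $\mathcal O(\theta_n+m_n\theta_n^r)$. For small $c_0$ they are less than $\mu$, and by induction the neighborhood is never left. ∎

For unit windows, (4) allows steps of order $\delta^{-\frac12-\frac1{2r}}$.

## 3 Lower bound for solvers of the system (2)

We construct the objective one window at a time. After the solver has crossed a window, we raise the objective along the path it has just followed. The added staircase is flat near every query, so the solver cannot see it. In the next window the objective descends again along a smooth slope. An accurate solver must follow this slope, and so it gains energy. The available height is determined by the gaps between the queries.

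This combines the resisting oracle principle of Nemirovski and Yudin [11] with the classical idea of hiding area between quadrature nodes, as in Kiefer [7].

**Theorem 3.1.** Let $\mathcal X$ be infinite-dimensional and separable, and let $L>0$ and $\kappa>\beta$. There are $\mu,c,M,T_*>0$, depending only on $L$, $\kappa$ and the coefficients of (2), with the following property.

Suppose that $T\ge T_*$ and $m_n\ge M$ for all $n$. For every $\mu$-accurate deterministic solver, there are an initial state and a $\mu$-strongly convex function $g$, with $L$-Lipschitz gradient and minimizer $0$, such that the run on $g$ satisfies
$$\log\|\hat x_n\|\ \ge\ c\sum_{j=0}^{n-1}\Big(1-\frac{2\kappa N_j}{m_j^2}\Big)-1\qquad\text{for all }n.\tag{6}$$
The function $g$ is $C^\infty$ on $\mathcal X\setminus\{0\}$. It is $C^\infty$ on $\mathcal X$ if $\inf_n\|\hat x_n\|>0$.

*Proof.* Choose $\eta\in(0,1)$ such that
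$$\beta(1+\eta)^{10}+2\kappa^2\eta\le\kappa,\tag{7}$$
and identify $\mathcal X$ with the space of Lemma 2.1. Next choose $\ell>0$ sufficiently small and set $\mu=\ell^3$. The constants in $\mathcal O(\cdot)$ below depend only on $\eta$ and $\beta$. We write $o(1)$ for quantities that tend to zero as $M,T\to+\infty$ with $\ell$ fixed, uniformly in $n$ and in the solver. The constants $M$ and $T_*$ are chosen last, so that these quantities are at most $\ell^2$.

Put $\nu_j=N_j/m_j^2$ and
$$\omega(t)=\sqrt{\ell\delta(t)},\qquad s(t)=\int_T^t\omega,\qquad s_n=s(T_n),\qquad I_n=[s_n,s_{n+1}].$$
The length $S_n$ of $I_n$ satisfies $S_n\ge\sqrt\ell\,m_n\ge8$. To a state $(x,y)$ at time $t$ we attach the coordinates
$$v_\pm=\frac12e^{\mp is(t)\Omega}\Big(x\mp\frac{i\Omega^{-1}y}{\omega(t)}\Big),\qquad\text{so that}\qquad x=e^{is\Omega}v_++e^{-is\Omega}v_-.$$

Start with
$$g_{-1}(x)=\frac\ell2\|\Omega x\|^2,\qquad R_0=1,\qquad\hat u_0=(\mathbf 1,\,i\omega(T)\Omega\mathbf 1).$$
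We construct functions $g_n$ and radii $R_{n+1}=(1+\mathcal O(\ell))R_n$ by induction. At stage $n$, we assume that the run on $g_{n-1}$ has the following properties.

- **(a)** The coordinates $v_\pm^n$ of $\hat u_n/R_n$ at time $T_n$ satisfy $\|v_+^n-\mathbf 1\|+\|v_-^n\|\le\ell^{3/2}$.
- **(b)** Every query $X$ of a window $j<n$ satisfies $\operatorname{dist}(X/R_j,\xi(I_j))\le r_0/2$.

Both hold for $n=0$.

**Step 1: the slope.** Set $H_0=0$ and, for $n\ge1$,
$$H_n=\frac{\ell}{2(1+\eta)^5(\nu_{n-1}+\eta)}=\mathcal O(\ell).$$
Fix a nonnegative $\chi\in C_c^\infty(\frac14,\frac34)$ with integral $1$. For a real number $\lambda_n$, let
$$A_+=(1+\lambda_n)\mathbf 1-v_+^n+\frac{\beta\ell\tau_n}2\Omega^2\mathbf 1,\qquad A_-=-v_-^n,$$
$$P(s)=-\frac2{S_n}\,\chi\Big(\frac{s-s_n}{S_n}\Big)\,i\Omega\big(e^{is\Omega}A_+-e^{-is\Omega}A_-\big).$$
Since $\xi'=i\Omega e^{is\Omega}\mathbf 1$, property (a) gives
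$$-\int_{\mathbb R}\langle P,\xi'\rangle\,ds=2\lambda_n\|\Omega\mathbf 1\|^2+\beta\ell\tau_n\|\Omega^2\mathbf 1\|^2+\mathcal O(\ell^{3/2}),$$
where the last term does not depend on $\lambda_n$. Choose $\lambda_n$ so that this expression equals $H_n$. Then $\lambda_n=\mathcal O(\ell)$ and
$$\lambda_n\ge\frac{H_n}{2(1+\eta)^2}-\frac{\beta\ell(1+\eta)^2}2-\mathcal O(\ell^{3/2}).\tag{8}$$
Consequently $A_\pm=\mathcal O(\ell)$, and
$$\|P\|+\|P'\|+\|P''\|=\mathcal O(\ell/S_n).\tag{9}$$

**Step 2: the staircase.** If $n=0$, let $B=0$. Otherwise, apply Lemma 2.2 with $H=H_n$, with $J=[s_{n-1}+1,s_n-1]$, and with $Z$ the set of values of $\phi$ at the queries of window $n-1$. For large $M$,
$$|J|^2\ge\frac{\ell m_{n-1}^2}{1+\eta},\qquad N_{n-1}+1\le m_{n-1}^2(\nu_{n-1}+\eta).$$
Thus $b\le(1+\eta)^{-3}$ in that lemma. Define
$$W(s)=B(s)+\int_{-\infty}^s\langle P,\xi'\rangle.$$
By the choice of $\lambda_n$, both $W$ and $P$ vanish for $s\ge s_{n+1}-1$. For $n\geq1$, they also vanish for $s\le s_{n-1}+1$.

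Let $\zeta:\mathcal X\to[0,1]$ be a fixed smooth function of the squared distance to the helix, equal to $1$ on $\mathcal T_{r_0}$ and to $0$ outside $\mathcal T_{2r_0}$. Set
$$\Psi_n(x)=\zeta(x)\Big[W(\phi(x))+\big\langle P(\phi(x)),\,x-\xi(\phi(x))\big\rangle\Big],$$
$$g_n(x)=g_{n-1}(x)+\ell R_n^2\,\Psi_n(x/R_n).$$

The added term is constant near every earlier query $X$. Indeed, if $X$ belongs to a window $j\le n-2$, then (b) gives $\phi(X)\le s_{n-1}+\frac12$, so the term vanishes near $X$. If $X$ belongs to window $n-1$, then $X/R_n\in\mathcal T_{r_0}$ and $\phi(X)\le s_n+\frac12$. Near this point $\zeta=1$, $P\circ\phi=0$, and $W\circ\phi=B\circ\phi$ is constant.

Hence the runs on $g_n$ and $g_{n-1}$ coincide up to and including the output $\hat u_n$.

**Step 3: convexity.** We have $W=\mathcal O(\ell)$ and $W'=\mathcal O(\sqrt\ell)$. Together with (9) and Lemma 2.1, this yields
$$\nabla^2\Psi_n=\zeta\,B''(\phi)\,\nabla\phi\otimes\nabla\phi+\mathcal O(\sqrt\ell).$$
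At a point with $\phi\in I_j$, only the terms with indices $j$ and $j+1$ can contribute to $g_n-g_{-1}$. Only the second of these can have $B''\ne0$. Since $\Omega^2\succeq I$, $B''\ge-(1+\eta)^{-3}$ and $\|\nabla\phi\|\le1+\eta$, we obtain
$$\ell\Big(\frac\eta{1+\eta}-\mathcal O(\sqrt\ell)\Big)I\preceq\nabla^2g_n\preceq\mathcal O(\ell)I.$$
For small $\ell$ this gives
$$\mu I\preceq\nabla^2g_n\preceq LI.\tag{10}$$
Moreover, $g_n$ is $C^\infty$ and equals $g_{-1}$ near $0$. It is therefore admissible in Definition 2.2.

**Step 4: the next window.** Let $\mathcal U=\{x:\operatorname{dist}(x,\xi(I_n))<r_0\}$. On $\mathcal U$ we have $\phi\ge s_n-\frac12$. Hence the earlier terms vanish on $R_n\mathcal U$, while $\zeta=1$ and $B\circ\phi$ is constant on $\mathcal U$. For $x\in\mathcal U$ and $s\in I_n$, it follows that
$$\frac{\nabla g_n(R_nx)}{R_n}=\ell\big(\Omega^2x+\nabla\Psi_n(x)\big),\qquad\nabla\Psi_n(\xi(s))=P(s),$$
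$$\|\nabla\Psi_n(x)\|+\|\nabla^2\Psi_n(x)\|=\mathcal O(\ell/S_n).\tag{11}$$

Let $R_n(x(t),y(t))$ be the exact solution for $g_n$ starting from $\hat u_n$. As long as $\|v_+-\mathbf 1\|+\|v_-\|<r_0$, we have $x(t)\in\mathcal U$, and (3) gives
$$\dot v_\pm=\frac12e^{\mp is\Omega}\Big(-\beta\ell\Omega^2x\pm i\omega\Omega^{-1}\nabla\Psi_n(x)\Big)+o(1).\tag{12}$$
The remainder collects the terms containing $\gamma$, $\varepsilon/\omega$, $\dot\omega/\omega$ and $\beta\ell\nabla\Psi_n$.

Since $\int_{T_n}^{T_{n+1}}\omega=S_n$, (11) and (12) show that $v_\pm$ vary by $\mathcal O(\ell)$. Thus (12) holds in the whole window, and
$$x(t)=\xi(s(t))+\mathcal O(\ell).\tag{13}$$
We may therefore replace $x$ by $\xi(s)$ in (12), at an integrated cost of $\mathcal O(\ell^2)$. The term containing $\nabla\Psi_n$ then becomes
$$\frac{\omega}{S_n}\,\chi\Big(\frac{s-s_n}{S_n}\Big)\big(A_\pm-e^{\mp2is\Omega}A_\mp\big).$$
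The damping term becomes $-\frac{\beta\ell}2\Omega^2\mathbf 1$ for $v_+$, and $-\frac{\beta\ell}2e^{2is\Omega}\Omega^2\mathbf 1$ for $v_-$.

All terms containing $e^{\pm2is\Omega}$ have integral $o(1)$. This follows by integration by parts in $s$, because $S_n$ is large and $1/\omega$ is small and monotone. By the definition of $A_\pm$, we conclude that
$$v_+(T_{n+1})=(1+\lambda_n)\mathbf 1+\mathcal O(\ell^2),\qquad v_-(T_{n+1})=\mathcal O(\ell^2).\tag{14}$$

Now $\|\hat u_n\|_n=(1+\mathcal O(\sqrt\ell))R_n$ and $\ell^2/S_n\le\ell^{3/2}/m_n$. By (11) and (13), window $n$ is nearly quadratic for $g_n$, with $\Lambda=\ell\Omega^2$. The accuracy of the solver and (13) give (b) for this window.

Accuracy also shows that the coordinates of $\hat u_{n+1}/R_n$ differ from those in (14) by $\mathcal O(\mu/\sqrt\ell)=\mathcal O(\ell^2)$. With $R_{n+1}=(1+\lambda_n)R_n$, property (a) follows at stage $n+1$. This completes the induction.

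**Step 5: the limit function.** If $x$ lies in the support of the $n$-th added term, $n\geq1$, then $\frac12R_n\le\|x\|\le\frac32R_n$, and $x/\|x\|$ lies within $4r_0$ of $\xi(I_{n-1}\cup I_n)$. By the first part of Lemma 2.1, the supports form a locally finite family in $\mathcal X\setminus\{0\}$. Hence $g=\lim g_n$ is $C^\infty$ there and satisfies (10).

We also have $g(x)=\mathcal O(\|x\|^2)$ and $\nabla g(x)=\mathcal O(\|x\|)$. Thus $\nabla g(0)=0$, and the strong convexity and Lipschitz inequalities extend to $\mathcal X$ by continuity. If $\inf_n\|\hat x_n\|>0$, then $\inf_nR_n>0$, and $g$ is quadratic near $0$.

By Step 2 and local finiteness, $\nabla g=\nabla g_n$ near all queries of the windows $0,\dots,n$. The run on $g$ is therefore the run constructed above.

Finally, for $n\ge1$ and small $\ell$, (8) gives
$$\log\frac{R_{n+1}}{R_n}\ge\frac{\ell}{2(1+\eta)^7}\Big[\frac1{2(\nu_{n-1}+\eta)}-\beta(1+\eta)^{10}\Big].$$
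By (7) and the inequality $\frac1{2z}\ge2\kappa-2\kappa^2z$ for $z>0$, the bracket is at least $\kappa(1-2\kappa\nu_{n-1})$. Set $c=\kappa\ell/(2(1+\eta)^7)$. Summing, and using $\lambda_0=\mathcal O(\ell)$ and (a), we obtain
$$\log\|\hat x_n\|\ge c\sum_{j\le n-2}(1-2\kappa\nu_j)-\mathcal O(\ell).$$
The missing term $j=n-1$ is at most $c$, so (6) follows for small $\ell$. ∎

**Corollary 3.1.** In Theorem 3.1, suppose that $\tau_n\to1$. Then the run on $g$ has the following properties.

1. If $(\hat x_n)$ is bounded, then
$$\liminf_{n\to\infty}\frac1n\sum_{j<n}\frac{N_j}{\delta_j}\ge\frac1{2\kappa}.$$
2. If
$$\limsup_{n\to\infty}\frac{N_0+\dots+N_{n-1}}{\int_T^{T_n}\delta(t)\,dt}<\frac1{2\kappa},$$
then $g$ is $C^\infty$ and $\|\hat x_n\|\ge e^{c'T_n}$ for some $c'>0$ and all large $n$.

*Proof.* Since $m_j^2\sim\delta_j$, the first assertion follows from (6). For the second, note that $\int_T^{T_n}\delta\sim\sum_{j<n}\delta_j$. Hence, for some $\kappa'>\kappa$, the partial sums of $N_j-\delta_j/(2\kappa')$ are bounded above. Summation by parts with the non-increasing weights $1/\delta_j$ gives
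$$\sum_{j<n}\frac{N_j}{\delta_j}\le\frac n{2\kappa'}+\mathcal O(1).$$
Now apply (6) and $T_n\sim n$. ∎

**Remark 3.1.** The divergence is caused by the solver. For a convex $g$ minimized at $0$, the derivative of
$$g(x)+\frac{\|y\|^2+\varepsilon\|x\|^2}{2\delta}$$
along (3) is at most $-\beta\big(1-\frac{\beta\gamma}{4\delta}\big)\|\nabla g(x)\|^2$. Thus every exact trajectory for the function in Theorem 3.1 is bounded.

**Remark 3.2.** The constant $\frac1{2\beta}$ does not depend on $L$, $\alpha$, $a$, $p$ or $q$. The theorem concerns the integration of (2), and is not a lower bound for minimization by arbitrary methods. In particular, it does not apply to (IPGA) with a fixed step, which suppresses fast oscillations instead of following them.

## 4 Convergence of the associated explicit algorithm

We now show that the constant in Corollary 3.1 is optimal and that randomization avoids the lower bound. Consider the following discretization of (3).

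**Algorithm (EIGA): Explicit Inertial Gradient Algorithm.** Choose $t_0>0$ and $x_0,y_0\in\mathcal X$. For $k=0,1,\dots$:

- **Step 1.** Choose $h_k>0$ and $U_k\in[0,1]$, and compute
$$\bar G_k=\tfrac12\nabla g(x_k+U_kh_ky_k)+\tfrac12\nabla g(x_k+(1-U_k)h_ky_k).$$
- **Step 2.** Set $F_k=\gamma(t_k)(y_k-\beta\bar G_k)+\delta(t_k)\bar G_k+\varepsilon(t_k)x_k$.
- **Step 3.** Update $t_{k+1}=t_k+h_k$ and
$$y_{k+1}=y_k-h_kF_k,\qquad x_{k+1}=x_k+h_k\Big(\frac{y_k+y_{k+1}}2-\beta\bar G_k\Big).$$

We study two settings.

- **(D)** $U_k=\frac12$ and $h_k=2\kappa/\delta(t_k)$, where $\kappa>0$. Each step uses one gradient, so the number of evaluations up to time $t$ is asymptotic to $\frac1{2\kappa}\int_{t_0}^t\delta$.
- **(R)** The $U_k$ are independent and uniform on $[0,1]$, and $h_k=\delta(t_k)^{-d}$, where $\frac34<d<1$. The number of evaluations is asymptotic to $2\int_{t_0}^t\delta^d$.

**Remark 4.1.** Setting (D) is a damped Störmer–Verlet scheme. Random evaluation points are used for sampling by Shen and Lee [16] and by Bou-Rabee and Marsden [4]. The symmetric pair of points is the quadrature rule of Haber [6]. The energy below is anchored at the minimum norm solution, as in [10].

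**Theorem 4.1.** Let $q<p<q+1$. Let $g$ be a convex function with Lipschitz gradient on a real Hilbert space, and let $x^*$ be the minimum norm element of $\operatorname{argmin}g\ne\emptyset$. For all initial data, the following statements hold.

1. In setting (D) with $\kappa<\beta$,
$$\|x_k-x^*\|\to0,\qquad g(x_k)-g(x^*)=o\Big(\frac1{\delta(t_k)t_k^p}\Big).$$
2. In setting (R),
$$\mathbb E\|x_k-x^*\|^2\to0,\qquad\mathbb E\,g(x_k)-g(x^*)=o\Big(\frac1{\delta(t_k)t_k^p}\Big).$$

*Proof.* We omit the index $k$ and mark the next iterate by $+$. Let $L$ be a Lipschitz constant of $\nabla g$. Put
$$\rho=h\delta,\qquad\theta=h\sqrt\delta,\qquad\sigma=\tfrac14\min\{\gamma,\varepsilon/\gamma\}.$$
In both settings $t_k\to+\infty$, $\rho$ is bounded away from zero, and $\rho\theta\to0$. The condition $q<p<q+1$ gives $\varepsilon=o(\sigma)$ and $1/t=o(\sigma)$.

Write $z=x-x^*$, $G=\nabla g(x)$, and
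$$\Phi=\delta\,(g(x)-g(x^*)),\qquad\Pi=\Phi+\frac\varepsilon2(\|x\|^2-\|x^*\|^2).$$
Fix $b\in(\kappa,\beta)$ in setting (D), and $b=\beta/2$ in setting (R). Define the energy
$$\mathcal E=\Pi+\frac12\|y\|^2-b\langle y,G\rangle+\sigma V,\qquad V=\langle y,z\rangle+\frac\gamma2\|z\|^2.$$
We have $\sigma\le\gamma/4$, $\sigma\gamma\le\varepsilon/4$, $\sigma^2\le\varepsilon/16$ and $\|G\|^2\le2L\Phi/\delta$. By Young's inequality, for large $k$,
$$\Pi-\frac12\Phi\ \le\ \mathcal E\ \le\ \Pi+\|y\|^2+2b^2\|G\|^2+\frac\varepsilon4\|z\|^2.\tag{15}$$

**Step 1: the size of one step.** Let $Q=\langle G^+-G,x^+-x\rangle\ge0$ and define $D>0$ by
$$D^2=\gamma\|y\|^2+\delta\|G\|^2+\frac Q{h^2}+\sigma\big(\Phi+\varepsilon\|z\|^2+\varepsilon\big).$$
All asymptotic estimates below are uniform in $(x,y,U)$. By definition,
$$\|y\|\le\frac D{\sqrt\gamma},\qquad\sigma\|z\|\le\frac D{\sqrt\gamma},\qquad\|G\|\le\frac D{\sqrt\delta},\qquad\varepsilon\|x\|=o(D).$$

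Put $w=\beta\bar G+\frac h2F$, so that $x^+-x=h(y-w)$. For $u\in[0,1]$, let $G_u=\nabla g(x+uhy)$. Cocoercivity and monotonicity of $\nabla g$ give
$$\|\nabla g(x+u(x^+-x))-G\|^2\le LQ.$$
Hence $\|G_u-G\|\le\sqrt L\,hD+Lh\|w\|$. It follows that
$$\|w\|\le C\rho\Big(\frac D{\sqrt\delta}+hD+h\|w\|\Big).$$
Since $\rho h=\theta^2\to0$, we obtain
$$\begin{gathered}\|w\|+h\|F\|=\mathcal O(\theta D),\qquad\|G_u-G\|+\|G^+-G\|=\mathcal O(hD),\\ F=\delta G+\mathcal O(\rho D),\qquad w=\Big(\beta+\frac\rho2\Big)G+\mathcal O(\rho hD).\end{gathered}\tag{16}$$
In particular,
$$\langle G^+-G,y\rangle=\frac Qh+o(hD^2).\tag{17}$$

**Step 2: the quadrature error.** We claim that
$$\delta\,(g(x^+)-g(x))\le\rho\langle\bar G,y\rangle-\rho\langle G^+,w\rangle+Z,\tag{18}$$
where $Z=\kappa Q/h+o(hD^2)$ in setting (D), and $Z$ has conditional mean zero in setting (R).

In setting (D), apply convexity between $x$ and $x+\frac h2y$, and then between $x+\frac h2y$ and $x^+$. This gives
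$$g(x^+)-g(x)\le\frac h2\langle\bar G+G^+,y\rangle-h\langle G^+,w\rangle.$$
Since $\langle\bar G-G,y\rangle\ge0$, (18) holds with $Z=\frac\rho2\langle G^+-G,y\rangle$. Now use $\rho=2\kappa$ and (17).

In setting (R), convexity gives $g(x^+)-g(x+hy)\le-h\langle G^+,w\rangle$. Thus (18) holds with
$$Z=\rho\Big\langle\int_0^1G_u\,du-\bar G,\ y\Big\rangle,$$
which has mean zero given $(x,y)$.

**Step 3: the energy inequality.** First keep all coefficients at their values at $t_k$. By (16), (17) and $\rho\theta\to0$, the following identities hold up to $o(hD^2)$:
$$\begin{aligned}\rho\langle G^+,w\rangle&=\rho\Big(\beta+\frac\rho2\Big)\|G\|^2,\\ \frac\varepsilon2(\|x^+\|^2-\|x\|^2)&=h\varepsilon\langle x,y\rangle,\\ \frac12(\|y^+\|^2-\|y\|^2)&=-h\gamma\|y\|^2-\rho\langle\bar G,y\rangle-h\varepsilon\langle x,y\rangle+\frac{\rho^2}2\|G\|^2,\\ \langle y^+,G^+\rangle-\langle y,G\rangle&=\frac Qh-\rho\|G\|^2.\end{aligned}$$
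Together with (18), they show that the increment of $\mathcal E-\sigma V$ is at most
$$-h\gamma\|y\|^2-(\beta-b)\rho\|G\|^2-\frac{bQ}h+Z+o(hD^2).\tag{19}$$

Next,
$$V^+-V=\langle y^+-y+\gamma(x^+-x),z\rangle+\langle y^+,x^+-x\rangle+\frac\gamma2\|x^+-x\|^2,$$
and
$$y^+-y+\gamma(x^+-x)=-h(\delta\bar G+\varepsilon x)-\frac{\gamma h^2}2F.$$
Convexity gives $\langle G_u,z\rangle\ge g(x)-g(x^*)-Lh^2\|y\|^2$. Also, $\Phi+\varepsilon\langle x,z\rangle=\Pi+\frac\varepsilon2\|z\|^2$. Therefore
$$\sigma(V^+-V)\le-h\sigma\Big(\Pi+\frac\varepsilon2\|z\|^2-\|y\|^2\Big)+o(hD^2).\tag{20}$$

Passing from $t_k$ to $t_{k+1}$ multiplies each time-dependent coefficient of $\mathcal E$ by $1+\mathcal O(h/t)$. By (16) and $g(x^+)\le g(x)+\langle G^+,x^+-x\rangle$, the corresponding terms at $(x^+,y^+)$ are $\mathcal O(D^2/\sigma)$. Since $t\sigma\to+\infty$, this change costs $o(hD^2)$.

Combining (19) and (20), we find $c_1>0$ such that
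$$\mathcal E_{k+1}-\mathcal E_k\le-h\Big[\sigma\Pi+\frac{\sigma\varepsilon}2\|z\|^2+\frac34\gamma\|y\|^2+c_1\delta\|G\|^2+c_1\frac Q{h^2}\Big]+\tilde Z+o(hD^2).$$
Here $\tilde Z=0$ in setting (D), where we used $b>\kappa$, and $\tilde Z=Z$ in setting (R).

Fix $\lambda\in(0,\frac12]$ and add $(1-\lambda)h\sigma\mathcal E_k$ to both sides. Use the upper bound in (15) and $\Pi\ge\Phi-\frac\varepsilon2\|x^*\|^2$. For large $k$, the right-hand side is then at most
$$-c_\lambda hD^2+C_*\lambda h\sigma\varepsilon+\tilde Z+o(hD^2),$$
where $c_\lambda>0$ and $C_*=1+\frac12\|x^*\|^2$. For each fixed $k$, all the random variables involved are bounded. Taking expectations, we get, for large $k$,
$$\mathbb E\mathcal E_{k+1}\le\big(1-(1-\lambda)h\sigma\big)\mathbb E\mathcal E_k+C_*\lambda h\sigma\varepsilon.$$

**Step 4: conclusion.** Let $e_k=\max\{\mathbb E\mathcal E_k,0\}/\varepsilon(t_k)$. Since $\varepsilon(t_k)/\varepsilon(t_{k+1})=1+o(h\sigma)$, we eventually have
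$$e_{k+1}\le\Big(1-\frac{h\sigma}3\Big)e_k+2C_*\lambda h\sigma.$$
Because $\sum h\sigma=+\infty$, this gives $\limsup e_k\le6C_*\lambda$. As $\lambda$ is arbitrary, $e_k\to0$.

Let $\bar x_k$ minimize the $1$-strongly convex function $\frac{\delta}{4\varepsilon}g+\frac12\|\cdot\|^2$. Since $\varepsilon/\delta\to0$, the classical convergence of the Tikhonov curve [1] gives $\bar x_k\to x^*$ strongly. The lower bound in (15) yields
$$\frac{\mathcal E_k}{\varepsilon}\ge\frac\Phi{4\varepsilon}+\frac12\|x_k-\bar x_k\|^2+\frac12\big(\|\bar x_k\|^2-\|x^*\|^2\big).$$
Taking expectations proves both statements. ∎

**Corollary 4.1.** Let $T_0=t_0$, and let $T_{n+1}$ be the last mesh point of (EIGA) in $[T_n,T_n+1]$.

1. Given $\mu$ and $L$, (EIGA) is $\mu$-accurate for all large $t_0$. This holds in setting (D) for each $\kappa$, and in setting (R) for every realization of $(U_k)$.
2. Let $\mathcal X$ be infinite-dimensional and separable, let $L>0$, and let $t_0$ be large. In setting (D) with $\kappa>\beta$, there are initial data and a $C^\infty$ strongly convex function with $L$-Lipschitz gradient for which the outputs grow exponentially in $T_n$. The same holds for the steps of setting (R) with any fixed sequence $(U_k)$.

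*Proof.* We use the notation of the proof of Theorem 2.1. The two evaluation points have mean $x+\frac h2y$. In a nearly quadratic window, this gives
$$\bar G=\nabla g(x)+\frac\theta2\Lambda v+\mathcal O(\theta/m_n),$$
uniformly in $U$. Substitution shows that one step of (EIGA) equals
$$\Big(I+h\mathcal A+\frac{h^2}2\mathcal A^2\Big)u+h\mathcal R+\mathcal O\Big(\theta^3+\frac{h\theta}{\tau_n}\Big).$$
The exact flow has the same expansion, so (5) holds with $r=2$. In both settings $h^2\delta^{3/2}\to0$. Thus (4) holds for large $t_0$, and the first assertion follows.

Since $\tau_n\to1$, the second assertion follows from Corollary 3.1 and the evaluation counts in (D) and (R). In setting (D), apply it with any constant in $(\beta,\kappa)$. ∎

**Remark 4.2.** Let $q<p<q+1$. Theorem 4.1 and Corollary 4.1 show that Corollary 3.1 fails for every $\kappa<\beta$, so the constant $\frac1{2\beta}$ is exact. They also separate deterministic from randomized solvers. In setting (R), each fixed sequence $(U_k)$ fails on some objective, although the random sequence converges in mean square on every fixed objective.

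## 5 Examples

The following examples are consequences of the theorems. The divergence statements refer to an infinite-dimensional separable space and a large starting time.

**Example 5.1 (adaptive steps).** The Dormand–Prince formula used by ode45 has order $5$. Apply it to (3) with unit windows and any deterministic step controller whose trial steps are $o(\delta^{-3/5})$. By Theorem 2.1, the resulting solver is accurate. For each $\kappa>\beta$, Corollary 3.1 then gives a strongly convex objective on which it either diverges exponentially or uses at least $\frac1{2\kappa}\int^t\delta$ evaluations in the sense of the upper limit. Raising the order relaxes the restriction needed for accuracy, but leaves this bound unchanged.

**Example 5.2 (longer steps).** Take any explicit Runge–Kutta method of order at least $2$, with $h_k=\delta(t_k)^{-d}$ and $\frac12<d<1$. Choose output times on the mesh so that $m_n\sim\delta_n^{d'}$, where
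$$d-\tfrac12<d'<\min\{\tfrac12,\,2d-1\}.$$
Then (4) holds and $N_n/m_n^2\to0$. By (6), the method diverges on some $C^\infty$ strongly convex function with $L$-Lipschitz gradient.

The same holds for $h_k=\theta_0/\sqrt{\delta(t_k)}$ with any sufficiently small constant $\theta_0$, which is the scaling suggested by quadratic objectives. Indeed, take $m_n$ of order $\theta_0^{-3/2}$. Then $m_n\theta_n^2$ and $N_n/m_n^2$ are both $\mathcal O(\theta_0^{1/2})$.

**Example 5.3 (rate per evaluation).** Let $\delta(t)=t^\nu$ with $\nu>0$, and let $q<p<q+1$. Setting (D) with $\kappa<\beta$ reaches time $t$ after $N\sim t^{1+\nu}/(2\kappa(1+\nu))$ evaluations. The rate of Theorem 4.1 becomes
$$g(x_N)-g(x^*)=o\big(N^{-\frac{p+\nu}{1+\nu}}\big).$$
For $p>1$ this exponent decreases with $\nu$. Thus stronger time scaling improves the guarantee in $t$ but weakens it per evaluation.

The continuous-time experiments of [14] use $\beta=4$, $q=0.9$, $p=1.2$ and $\delta(t)=t$. For these parameters, the critical step is $8/t$, the critical cost is $t^2/16$, and the rate $t^{-2.2}$ corresponds to $N^{-1.1}$.

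## 6 Conclusions

For deterministic locally accurate solvers in infinite dimension, stable integration of the system (2) requires $\delta(t)/(2\beta)$ gradient queries per unit time in the worst case, in the averaged sense of Corollary 3.1. Higher order, adaptivity and access to Hessians do not reduce this number. For $q<p<q+1$, (EIGA) approaches the constant while retaining strong convergence to the minimum norm solution, and randomization lowers the exponent of $\delta$ to any number above $3/4$.

We have not treated the boundary case $\kappa=\beta$, spaces of fixed finite dimension, or solvers that use function values. The best exponent for randomized solvers also remains open.
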